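\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sketch}{\texttt{SketchLearn}}

\title{The Exponential Cost of Differentially Private Regression\\ over Quantum States and Schatten Classes}
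\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary class can be learned privately from a number of samples nearly linear in its online mistake bound. We show that this fails by an exponential margin for some of the most familiar convex classes in regression. The class of $q$-qubit quantum states has sequential fat-shattering dimension $O(q/\eta^2)$ at every scale $\eta$. We prove that its sample complexity under $(\ep,\delta)$-differential privacy is $2^{q/4}/\ep$, up to factors polynomial in $q$. The lower bound applies to improper learners, to every nontrivial accuracy, and to all $\delta\le\ep/(100n)$, where $n$ is the sample size. Two consequences follow. First, infinite-dimensional Schatten-$p$ regression, for $1<p\le2$, is privately learnable, and its sample complexity is exponential in its sequential fat-shattering dimension. Second, for $\delta$ of order $n^{-3/2}$, a private learner that may output a quantum state needs only $\mathrm{poly}(q)$ samples. This is an unconditional exponential quantum advantage in private learning from classical data. Our main tool is a packing bound for approximate privacy, proved by hypercontractivity.
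\end{abstract}

\section{Introduction}
Differential privacy \cite{DMNS06} limits what the output of a learning algorithm can reveal about any one training example. A basic question is how many additional examples this protection costs. For binary classification the answer is tied to online learning. A class is privately learnable exactly when its Littlestone dimension $d$ is finite \cite{ALMM19,BLM20}, and $O(d\log d)$ samples then suffice \cite{MY26}.

For regression, online learning is governed by the \emph{sequential fat-shattering dimension} $\sfat_\eta$ \cite{RST15}. Its finiteness is necessary for private learning \cite{JKT20}. Golowich \cite{Gol21} gave a private learner with excess error $O(\eta\cdot\sfat_\eta)$ and sample complexity exponential in $\sfat_\eta$. He asked what happens when $\eta\cdot\sfat_\eta$ is not small, and whether the exponential dependence can be removed.

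Linear prediction over a norm ball is the natural place to ask both questions together. There $\sfat_\eta$ grows at least like $\eta^{-2}$ until the dimension is reached, so the guarantee of \cite{Gol21} is vacuous at dimension-free scales. Yet there is reason for optimism: the strongly convex regularizers that give online learners also give stable ones. Indeed, the $\ell_2$ ball is privately learnable with no dependence on the dimension \cite{JT14}, and the $\ell_1$ ball with logarithmic dependence \cite{TTZ15}, just as in the online setting. We show that this agreement breaks down on passing from vectors to matrices.

\subsection{Results}
Let $D=2^q$. An \emph{observable} is a $D\times D$ Hermitian matrix $X$ with operator norm at most $1$. A \emph{state} is a positive semidefinite matrix $\rho$ with trace $1$. Let $\MH_q$ be the class of functions $X\mapsto\Tr(\rho X)$. The learner sees classical examples $(X,y)$ and is charged the absolute loss. Despite the size of $\rho$, the class $\MH_q$ is PAC learnable from $O(q)$ examples \cite{Aar07}, and $\sfat_\eta(\MH_q)=O(q/\eta^2)$ for all $\eta>0$ \cite{ACH18}. Our main result determines its private sample complexity.

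\begin{theorem}[Informal version of Theorems \ref{thm:lower} and \ref{thm:upper}]\label{thm:main}
Fix any excess error $\alpha\in(0,1)$. Suppose that $2^{-q/4}\le\ep<1$ and $2^{-\mathrm{poly}(q)}\le\delta\le\ep/(100n)$. The number $n$ of samples needed to learn $\MH_q$ with $(\ep,\delta)$-differential privacy is
\[
n=2^{q/4}/\ep,\qquad\text{up to factors polynomial in }q.
\]
Under pure $\ep$-differential privacy it is $\Theta(2^{q/2}/\ep)$.
\end{theorem}

The zero predictor has excess error at most $1$, so the theorem covers every nontrivial accuracy. The learner may output any function of $X$. A lower bound of $\Omega(2^{q/4}/\sqrt q)$ persists when the labels are the exact values $\Tr(\rho X)$ of a pure state. The restriction on $\delta$ is nearly necessary: at $\delta=\Theta(q/n)$ one can run a non-private learner on a random subsample.

Theorem \ref{thm:main} also applies to trace regression over the nuclear norm ball, the matrix version of the Lasso. Privacy raises its sample complexity from $O(\log D)$ to about $D^{1/4}$.

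Our second result is nonparametric. For $1<p\le2$ and $p^*=p/(p-1)$, let $\MS_p$ be the class of functions $X\mapsto\Tr(WX)$, where $W$ and $X$ are self-adjoint operators on $\ell_2$ with Schatten norms $\|W\|_p\le1$ and $\|X\|_{p^*}\le1$. This class contains infinite-dimensional $\ell_2$ regression, the example singled out in \cite{Gol21} as violating the growth condition. It satisfies $\sfat_\eta(\MS_p)=\Theta_\eta(p^*)$ for each fixed $\eta\le1$.

\begin{corollary}[Informal version of Theorem \ref{thm:schatten}]
Each $\MS_p$ is privately learnable. At fixed accuracy its private sample complexity is $2^{\Theta(p^*)}$ as $p\downarrow1$.
\end{corollary}

Thus an exponential dependence on $\sfat_\eta$ is the true answer for a standard family of convex classes.

Finally, the obstruction disappears if the hypothesis need not be classical.

\begin{theorem}[Informal version of Theorem \ref{thm:quantum}]\label{thm:quantum-informal}
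Fix $\alpha,\ep\in(0,1)$ and let $\delta=\ep/(100n^{3/2})$. An $(\ep,\delta)$-private learner that outputs $O(q)$ qubits can learn $\MH_q$ from $n=O(q^4)$ samples. Every such learner with a classical output needs $n=\Omega(2^{q/4})$.
\end{theorem}

In both cases the output is released once, and is later used to predict the label of a fresh example without further access to the data.

\paragraph{Techniques: a packing bound for approximate privacy}
Lower bounds for pure privacy often follow from packing. If each output is useful for only an $e^{-k}$ fraction of the targets, then $n\gtrsim k/\ep$. For approximate privacy this is false in general, since a target that the data determine exactly can simply be released. We prove that packing survives, in the form $n\gtrsim\sqrt k/\ep$, when the target is a Gaussian vector seen through Gaussian noise (Theorem \ref{thm:packing}). Privacy says that, given the target, the output carries only $O(\ep^2n)$ bits about the sample. Hypercontractivity then limits its information about the target to $O(n)$ times this amount. The argument does not require the output to estimate any parameter, which is why it handles improper learners.

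We next encode the noisy Gaussian vectors as observables, using hidden matchings, so that $k=\Omega(\sqrt D)$. This gives $D^{1/4}$. For the upper bound, we compute an entropy-regularized state and release a constant number of Gaussian vectors whose covariance is that state plus $D^{-1/2}I$.

\subsection{Related work}
\paragraph{Private and online learning}
Beyond total binary classes, Moran, Shlimovich and Yan \cite{MSY26} separate private from online learnability for partial concepts and for infinite label sets. Those constructions do not bound the sequential fat-shattering dimension of a real-valued class at all scales. Our classes are total and convex, and their complexity is determined from both sides. The work closest to our setting is that of Arunachalam, Quek and Smolin \cite{AQS21}. They showed that pure private learning of states implies online learning, which in turn implies a form of stability. Their chain of implications stops short of a private learner. Theorem \ref{thm:main} shows that it cannot be closed with polynomial loss. Aaronson and Rothblum \cite{AR19} answer queries about a state privately, in an interactive model where no hypothesis is released.

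\paragraph{Communication and information}
Pure private learning is closely related to one-way communication \cite{BNS13,FX14}. The classical one-way cost of estimating $\Tr(\rho X)$ is $\Theta(\sqrt D)$ \cite{Raz99,GKK07,GS19}. The pure-privacy part of Theorem \ref{thm:main} is essentially a consequence of these works, and we include it for comparison. Our Lemma \ref{lem:rare} adapts the Fourier argument of Gavinsky et al.\ \cite{GKK07}.

Lemma \ref{lem:maxinfo} is a version of the max-information bound of Rogers et al.\ \cite{RRST16}. Feldman, Kornowski and Lyu \cite{FKL25} use strong data processing inequalities to compare information about a sample with information about its source. A square-root packing bound was known for concentrated privacy \cite{BS16}, where it follows from group privacy. For approximate privacy, square-root lower bounds are usually proved by fingerprinting \cite{BUV14}.

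\subsection{Overview of the paper}
Section \ref{sec:prelim} fixes notation. Section \ref{sec:packing} proves the packing bound, Section \ref{sec:hard} constructs the hard instance, and Section \ref{sec:combine} combines them. Section \ref{sec:upper} presents the matching algorithm, and Section \ref{sec:conseq} states the two consequences. Section \ref{sec:conclusion} lists open problems. Proofs omitted from the main body are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{PAC learning of matrix classes}
For a distribution $Q$ on $\MX\times[-1,1]$ and $h:\MX\to[-1,1]$, put $\err_Q(h)=\E_{(X,y)\sim Q}|h(X)-y|$. The \emph{excess error} of $h$ for a class $\MH$ is $\err_Q(h)-\inf_{h'\in\MH}\err_Q(h')$.

\begin{definition}
An \emph{$\alpha$-learner} for $\MH$ receives $n\ge1$ independent samples from $Q$. For every $Q$, with probability at least $2/3$, it outputs a function of excess error at most $\alpha$. A \emph{noiseless} $\alpha$-learner for $\MH_q$ need only do so when $y=\Tr(\rho X)$ for some state $\rho$ of rank one.
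\end{definition}

Write $h_\rho(X)=\Tr(\rho X)$, and write $\|\cdot\|_p$ for the Schatten norms of a matrix. Logarithms are natural unless a base is given. Clipping a prediction to $[-1,1]$ never increases its loss.

The class of Hermitian matrices $W$ with $\|W\|_1\le1$ contains all states. Conversely, $\Tr(WX)$ equals the expectation of $X\oplus(-X)\oplus0$ in the state $W_+\oplus W_-\oplus(1-\|W\|_1)$. So our bounds transfer to the nuclear norm ball.

\subsection{Differential privacy}
\begin{definition}
An algorithm $A$ is \emph{$(\ep,\delta)$-private} if $\Pr[A(S)\in E]\le e^\ep\Pr[A(S')\in E]+\delta$ for all events $E$ and all \emph{neighboring} datasets $S,S'$, that is, datasets differing in one example.
\end{definition}

Throughout, $\ep\in(0,1)$. We use the Gaussian mechanism \cite[Theorem A.1]{DR14}: adding independent $N(0,\sigma^2)$ noise to each coordinate of a vector of $\ell_2$ sensitivity $\Delta$ is $(\ep,\delta)$-private if $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\ep$.

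\subsection{Sequential fat-shattering dimension}
The quantity $\sfat_\eta(\MH)$ is the largest depth of a complete binary tree with the following property. Each internal node carries a point $X$ and a real number $t$. For every root-to-leaf path, some $h\in\MH$ has $h(X)\ge t+\eta/2$ at each left turn and $h(X)\le t-\eta/2$ at each right turn.

Uniform convexity of Schatten norms gives $\sfat_\eta(\MS_p)=O(p^*/\eta^2)$ \cite{BCL94,KST12,RST15}. Also $\sfat_1(\MS_p)\ge\lfloor p^*\rfloor$. To see this, take $q=\lfloor p^*\rfloor$ and evaluate the $q$ diagonal Pauli observables, scaled by $1/2$, on the basis states. These bounds are used only to interpret our results.

\subsection{Hypercontractivity}
Let $\gamma$ be the standard Gaussian measure on $\R^D$. We use two classical inequalities; see \cite{OD14}. \emph{Nelson's inequality} says that if $(\theta,\zeta)$ are $r$-correlated standard Gaussian vectors, then
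\begin{equation}\label{eq:nelson}
\big\|\E[g(\theta)\mid\zeta]\big\|_{L^2}\le\|g\|_{L^{1+r^2}(\gamma)}.
\end{equation}
The \emph{Bonami--Beckner inequality} says that for $f:\{\pm1\}^D\to\R$ and $\tau\in(0,1]$,
\begin{equation}\label{eq:bonami}
\sum_{U\subseteq[D]}\tau^{|U|}\hat f(U)^2\le\|f\|_{L^{1+\tau}}^2.
\end{equation}

\section{A packing bound for approximate privacy}\label{sec:packing}
Fix $s\in(0,1]$ and an integer $M\ge1$. Draw $\theta\sim\gamma$. Given $\theta$, generate $n$ records independently by the following rule.
\begin{enumerate}
\item Draw $z_i\sim N(\theta,s^2I)$.
\item Draw $\omega_i$ from a finite set, with a law that depends only on $z_i$.
\item Let $t_i\in[M]$ be a fixed measurable function of $(\theta,\omega_i)$. The record is $S_i=(\omega_i,t_i)$.
\end{enumerate}
The \emph{tag} $t_i$ will let us supply exact labels. When $M=1$ it carries no information.

\begin{theorem}[Packing]\label{thm:packing}
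Let $A$ be an $(\ep,\delta)$-private algorithm on $n$ such records, with finitely many outputs. For each output $o$, let $G_o\subseteq\R^D$ satisfy $\gamma(G_o)\le e^{-k}$. Then
\[
\Pr[\theta\in G_{A(S)}]\le\frac{4n\delta}{\ep}+e^{-5}+M^n\exp\Big(21\ep^2n+3-\frac{s^2k}{6n}\Big).
\]
\end{theorem}

Write $A(o\mid S)$ for the probability of output $o$ on input $S$. Privacy enters only through the next lemma, which is proved in Appendix \ref{app:maxinfo}.

\begin{lemma}\label{lem:maxinfo}
Let $S$ consist of $n$ i.i.d.\ records from a finite set, let $O=A(S)$, and let $p$ be the law of $O$. Put $K=41\ep^2n+6$. Then
\[
\Pr\big[A(O\mid S)>e^Kp(O)\big]\le4n\delta/\ep+e^{-5}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:packing}]
Let $p(o\mid\theta)=\E[A(o\mid S)\mid\theta]$. Apply Lemma \ref{lem:maxinfo} conditionally on $\theta$. It remains to bound
\[
\Pi:=\sum_o\E\Big[A(o\mid S)\,\one\{\theta\in G_o\}\,\one\{A(o\mid S)\le e^Kp(o\mid\theta)\}\Big].
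\]
Put $f_o(S)=\sqrt{A(o\mid S)}$ and $g_o(\theta)=\sqrt{p(o\mid\theta)}\,\one\{\theta\in G_o\}$. Then $\Pi\le e^{K/2}\sum_o\E[f_og_o]$.

Let $\E_0$ refer to the modified experiment in which the tags are uniform and independent of everything else. The original joint law is at most $M^n$ times the modified one. Hence $\E[f_og_o]\le M^n\E_0[f_og_o]$.

Put $r^2=n/(n+s^2)$ and $\zeta=\frac rn\sum_iz_i$. Then $\theta$ and $\zeta$ are $r$-correlated standard Gaussians. The vector $\zeta$ is sufficient for $\theta$, so in the modified experiment $S$ and $\theta$ are independent given $\zeta$. By Cauchy--Schwarz, \eqref{eq:nelson} and H\"older's inequality,
\[
\E_0[f_og_o]\le(\E_0f_o^2)^{1/2}\,\|g_o\|_{L^{1+r^2}}
\le(\E_0f_o^2)^{1/2}\,\big(\E\,p(o\mid\theta)\big)^{1/2}\,\gamma(G_o)^{\frac1{1+r^2}-\frac12}.
\]
The last exponent equals $s^2/(4n+2s^2)$, which is at least $s^2/(6n)$. Moreover $\sum_o\E_0f_o^2=\sum_o\E\,p(o\mid\theta)=1$. Summing over $o$ and applying Cauchy--Schwarz once more gives $\Pi\le M^n\exp(K/2-s^2k/(6n))$.
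\end{proof}

\section{The hard instance: noisy hidden matchings}\label{sec:hard}
Fix $\alpha\in(0,1)$, and put $a=1-\alpha$ and $s=a/72$. A \emph{signed matching} is a symmetric $D\times D$ matrix whose nonzero entries are signs placed on the edges of a perfect matching of $[D]$. It squares to the identity, so it is an observable.

For $\theta\in\R^D$, let $u=\sign(\theta)\in\{\pm1\}^D$ and $\rho_\theta=uu^\top/D$. This is a state of rank one. Generate an example as follows.
\begin{enumerate}
\item Draw $z\sim N(\theta,s^2I)$ and put $x=\sign(z)$.
\item Draw a uniform perfect matching. Give each edge $\{j,l\}$ the sign $x_jx_l$, flipped independently with probability $s$. Call the resulting signed matching $B$.
\item Draw an independent uniform sign $\xi$.
\end{enumerate}
Let $T\in\{0,\dots,D/2\}$ count the edges $\{j,l\}$ with $B_{jl}\ne u_ju_l$. Then
\[
v:=\Tr(\rho_\theta B)=1-4T/D.
\]
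Let $Q_\theta$ be the law of $(\xi B,\xi)$, and let $Q^0_\theta$ be the law of $(\xi B,\xi v)$. The labels under $Q_\theta^0$ are noiseless. For any predictor $h$, define
\[
\corr(h,\theta)=\E[\xi\,h(\xi B)\mid\theta].
\]
The next two lemmas say that an accurate predictor must correlate with $\theta$, and that a fixed predictor rarely does. Both are proved in Appendix \ref{app:hard}.

\begin{lemma}\label{lem:corr}
There is a set $\Theta$ with $\gamma(\Theta)\ge0.9$ such that the following holds for $\theta\in\Theta$. If $h$ has excess error at most $\alpha$ under $Q_\theta$ or under $Q_\theta^0$, then $\corr(h,\theta)\ge3a/4$.
\end{lemma}

\begin{lemma}\label{lem:rare}
Let $k=a\sqrt D/22$. If $D$ is large enough in terms of $a$, then for every $h$ with values in $[-1,1]$, the set $G_h=\{\theta:\corr(h,\theta)\ge a/2\}$ satisfies $\gamma(G_h)\le e^{-k}$.
\end{lemma}

\section{Putting it all together: the lower bound}\label{sec:combine}
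\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $c>0$ and $q_0$ such that the following hold for $q\ge q_0$ and $D=2^q$. Consider an $(\ep,\delta)$-private algorithm on $n$ samples, with $\delta\le\ep/(100n)$.
\begin{enumerate}
\item If it is an $\alpha$-learner for $\MH_q$, then $n\ge c\min\{D^{1/4}/\ep,\ D^{1/2}\}$.
\item If it is a noiseless $\alpha$-learner, then $n\ge cD^{1/4}/\sqrt{\log D}$.
\item If it is a noiseless $\alpha$-learner and $\delta=0$, then $n\ge cD^{1/2}/\ep$.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw $\theta\sim\gamma$. Run the learner on samples from $Q_\theta$ in the first case, and from $Q_\theta^0$ in the others. Restrict its output to the finite set of signed matchings, and round each value to a finite grid with error at most $a/4$. The result is an $(\ep,\delta)$-private algorithm $A$ with finitely many outputs. Rounding changes the correlation by at most $a/4$. Thus Lemma \ref{lem:corr} gives
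\[
\Pr[\theta\in G_{A(S)}]\ge0.9\cdot\tfrac23=0.6.
\]

The examples are functions of records of the form in Section \ref{sec:packing}, with $\omega=(B,\xi)$. For $Q_\theta$ we take $M=1$. For $Q_\theta^0$ the tag is $T+1$, and $M=D/2+1$. Since $4n\delta/\ep+e^{-5}<0.05$, Theorem \ref{thm:packing} and Lemma \ref{lem:rare} imply
\[
\frac{s^2k}{6n}\le21\ep^2n+n\log M+4,\qquad k=\frac{a\sqrt D}{22}.
\]
The first two claims follow by solving for $n$.

If $\delta=0$, then $A(o\mid S)\le e^{\ep n}A(o\mid S_0)$ for any fixed dataset $S_0$. Hence $0.6\le e^{\ep n}\sum_oA(o\mid S_0)\gamma(G_o)\le e^{\ep n-k}$, which gives the third claim.
\end{proof}

\section{The \Sketch\ algorithm: a matching upper bound}\label{sec:upper}
For a dataset $S=((X_i,y_i))_{i\le n}$ and $\kappa>0$, let $\rho_S$ be the state minimizing
\begin{equation}\label{eq:erm}
\frac1n\sum_{i=1}^n|\Tr(\rho X_i)-y_i|+\kappa\Tr(\rho\log\rho).
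\end{equation}
Write $\KL(\rho\|\rho')=\Tr\rho(\log\rho-\log\rho')$ and $J(\rho,\rho')=\KL(\rho\|\rho')+\KL(\rho'\|\rho)$. The following lemma is an instance of the standard stability argument for regularized risk minimization \cite{BE02}. What matters for us is that the \emph{square root} of the state is stable in Frobenius norm.

\begin{lemma}[Stability]\label{lem:stable}
For neighboring datasets $S,S'$,
\[
J(\rho_S,\rho_{S'})\le\frac4{(\kappa n)^2},\qquad\big\|\sqrt{\rho_S}-\sqrt{\rho_{S'}}\big\|_2\le\frac1{\kappa n}.
\]
If $S\sim Q^n$, the expected excess error of $h_{\rho_S}$ is at most $\kappa\log D+2/(\kappa n)$.
\end{lemma}

\begin{algo}[\Sketch]
Set $\kappa=\alpha/(9\log D)$, $m=\lceil(18/\alpha)^2\rceil$ and $\sigma=D^{-1/4}$.
\begin{enumerate}
\item Compute $\rho_S$ as in \eqref{eq:erm}.
\item Draw independent $D\times m$ matrices $G,G'$ of standard complex Gaussians. Put $Y=\sqrt{\rho_S}\,G+\sigma G'$.
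\item Output $h_Y(X)=\Tr\big(X(YY^*/m-\sigma^2I)\big)$, clipped to $[-1,1]$.
\end{enumerate}
\end{algo}

The added noise has covariance $\sigma^2I$, whose trace is $\sqrt D$. It therefore swamps the state in trace norm. Its Frobenius norm, however, is only $1$, and the Frobenius norm controls the variance of the prediction at any one observable.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following hold for $q\ge1$ and $\alpha,\ep,\delta\in(0,1)$.
\begin{enumerate}
\item \Sketch\ is an $(\ep,\delta)$-private $\alpha$-learner for $\MH_q$ whenever
\[
n\ge C\,\frac{D^{1/4}\log D\,\log(2/\delta)}{\ep\alpha^2}.
\]
\item There is an $(\ep,0)$-private $\alpha$-learner for $\MH_q$ whenever $n\ge C\sqrt D/(\ep\alpha^4)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix \ref{app:upper}. Together with Theorem \ref{thm:lower}, they establish Theorem \ref{thm:main}.

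\section{Schatten classes and quantum hypotheses}\label{sec:conseq}
The results of this section are proved in Appendix \ref{app:conseq}.

\begin{theorem}\label{thm:schatten}
Let $1<p\le2$ and $\alpha,\ep,\delta\in(0,1)$.
\begin{enumerate}
\item Every $(\ep,\delta)$-private $\alpha$-learner for $\MS_p$ with $\delta\le\ep/(100n)$ has $n\ge c(\alpha)\,\alpha^{-p^*/8}$, where $c(\alpha)>0$.
\item There is an $(\ep,\delta)$-private $\alpha$-learner for $\MS_p$ with $n=O\big((24/\alpha)^{2p^*+2}\sqrt{\log(2/\delta)}/\ep\big)$.
\end{enumerate}
\end{theorem}

An algorithm that outputs a quantum state $\omega_S$ is \emph{$(\ep,\delta)$-private} if
\[
\Tr(E\omega_S)\le e^\ep\Tr(E\omega_{S'})+\delta
\]
for all neighboring $S,S'$ and all $0\preceq E\preceq I$ \cite{HRF23}. That is, the outcome of every measurement of the output is private. To predict at $X$, one applies a measurement depending on $X$. The error is the expected loss on a fresh example, averaged also over this measurement.

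\begin{theorem}\label{thm:quantum}
Let $m\ge81/\alpha^2$ be an integer and $\kappa=\alpha/(9\log D)$. If
\[
n\ge\max\Big\{\frac{162\log D}{\alpha^2},\ \frac{18\sqrt m\,\log D}{\alpha\sqrt{\ep\delta}}\Big\},
\]
then the algorithm that outputs $\rho_S^{\otimes m}$ is an $(\ep,\delta)$-private $\alpha$-learner for $\MH_q$.
\end{theorem}

For fixed $\alpha,\ep,m$ and $\delta=\ep/(100n^{3/2})$, the condition holds with $n=O(q^4)$. Theorem \ref{thm:lower} applies to the same parameters, which proves Theorem \ref{thm:quantum-informal}. The quantum hypothesis can also serve many predictions. By shadow tomography \cite{BO21}, $m=\mathrm{poly}(q,\log N,1/\alpha)$ copies suffice to evaluate $h_{\rho_S}$ accurately at $N$ observables.

\section{Conclusion and future work}\label{sec:conclusion}
We have shown that private regression can be exponentially harder than online regression for standard convex classes, and have identified the exponent for quantum states. Our bounds are for a fixed excess error. They say nothing about the weaker guarantee $O(\eta\cdot\sfat_\eta)$ of \cite{Gol21}, which is vacuous for these classes at constant $\eta$.

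Three questions remain. First, our bounds do not match in their dependence on $\alpha$, and they differ by factors polynomial in $q$. Second, Theorem \ref{thm:quantum} needs $\delta$ to exceed $n^{-2}$, and we do not know whether the quantum advantage survives for negligible $\delta$. Third, for quantum states approximate privacy saves a square root over pure privacy. Is there a general relation of this kind, up to factors polylogarithmic in the dimension, for linear prediction in an arbitrary norm?

\appendix
\section{Proofs for Section \ref{sec:packing}: max-information}\label{app:maxinfo}
\begin{proof}[Proof of Lemma \ref{lem:maxinfo}]
Suppose that two distributions satisfy $\mu(E)\le e^\ep\mu'(E)+\delta$ for all $E$. For $E=\{o:\mu(o)>e^{2\ep}\mu'(o)\}$ we get $\mu(E)\le e^{-\ep}\mu(E)+\delta$. Therefore
\begin{equation}\label{eq:tail}
\mu\{o:\mu(o)>e^{2\ep}\mu'(o)\}\le\delta/(1-e^{-\ep})\le2\delta/\ep.
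\end{equation}

Let $P$ be the law of one record, and let $p_i$ be the law of $O$ given $S_1,\dots,S_i$. Thus $p_0=p$ and $p_n=A(\cdot\mid S)$. Averaging the privacy inequality shows that \eqref{eq:tail} applies to $p_i$ and $p_{i-1}$, in either order. Put $L_i=p_i(O)/p_{i-1}(O)$, so that $\prod_iL_i=A(O\mid S)/p(O)$. By \eqref{eq:tail},
\begin{equation}\label{eq:high}
\Pr[\exists i:\ L_i>e^{2\ep}]\le2n\delta/\ep.
\end{equation}

Condition on $\mathcal F_{i-1}=(O,S_1,\dots,S_{i-1})$ and regard $L_i$ as a function of the $i$th record. Then $\E_PL_i=1$, and by Bayes' rule the conditional law of $S_i$ has density $L_i$ with respect to $P$. Put $b_i=P\{L_i<e^{-2\ep}\}$, which is a function of $\mathcal F_{i-1}$. Applying \eqref{eq:tail} with $\mu=p_{i-1}$ and $\mu'=p_i$ gives $\E b_i\le2\delta/\ep$. Hence
\begin{equation}\label{eq:low}
\Pr\Big[\sum_ib_i>1\Big]\le2n\delta/\ep.
\end{equation}

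Write $L_i^2=(2L_i-1)+(L_i-1)^2$. The first term has $P$-mean $1$ and is positive when $L_i>e^{2\ep}$. The second is at most $(e^{2\ep}-1)^2\le41\ep^2$ when $e^{-2\ep}\le L_i\le e^{2\ep}$, and at most $1$ when $L_i<e^{-2\ep}$. It follows that
\[
\E\big[L_i\one\{L_i\le e^{2\ep}\}\mid\mathcal F_{i-1}\big]=\E_P\big[L_i^2\one\{L_i\le e^{2\ep}\}\big]\le1+41\ep^2+b_i.
\]
So the product $\prod_iL_i\one\{L_i\le e^{2\ep}\}e^{-41\ep^2-b_i}$ has expectation at most $1$, and it exceeds $e^5$ with probability at most $e^{-5}$. Outside this event and the events in \eqref{eq:high} and \eqref{eq:low}, we have $\prod_iL_i\le e^{41\ep^2n+6}$.
\end{proof}

\section{Proofs for Section \ref{sec:hard}: the hard instance}\label{app:hard}
\begin{proof}[Proof of Lemma \ref{lem:corr}]
Let $d(\theta)$ be the expected fraction of coordinates with $x_j\ne u_j$, given $\theta$. Its mean is $\arctan(s)/\pi\le s/\pi$. By Markov's inequality, the set $\Theta=\{\theta:d(\theta)\le4s\}$ has measure at least $0.9$.

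An edge counted by $T$ either was flipped or has an endpoint with $x_j\ne u_j$. Thus $\E[T\mid\theta]\le Dd(\theta)+sD/2$. For $\theta\in\Theta$ this gives
\[
\E[v\mid\theta]\ge1-18s=1-a/4.
\]

Under $Q_\theta$, every $h$ has error $1-\corr(h,\theta)$, and $h_{\rho_\theta}$ has error $1-\E[v\mid\theta]$. Under $Q_\theta^0$, the optimal error is zero, and
\[
\err_{Q^0_\theta}(h)=\E\big[|v-\xi h(\xi B)|\ \big|\ \theta\big]\ge\E[v\mid\theta]-\corr(h,\theta).
\]
In both cases, excess error at most $\alpha$ implies $\corr(h,\theta)\ge\E[v\mid\theta]-\alpha\ge3a/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
Suppose that $\gamma(G_h)>e^{-k}$. Unconditionally, $x$ is uniform on $\{\pm1\}^D$. Given $\theta\in G_h$, it therefore has a density $f\le e^k$ with respect to the uniform distribution. Let $\mu$ be the law of $B$ given $\theta\in G_h$, and let $\mu_0$ be the uniform law on signed matchings.

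The function $\phi(B)=(h(B)-h(-B))/2$ is bounded by $1$ and has mean zero under $\mu_0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:chi}
a/2\le\E[\corr(h,\theta)\mid\theta\in G_h]=\E_\mu\phi\le\sqrt{\chi^2(\mu\|\mu_0)}.
\end{equation}

We now bound this divergence. Put $\lambda=1-2s$. The underlying matching is uniform under both laws. Given the matching, the product of the signs on $j$ of its edges has $\mu$-mean $\lambda^j\hat f(U)$, where $U$ is the union of those edges. A fixed set of size $2j$ is such a union with probability
\[
\binom{D/2}{j}\Big/\binom{D}{2j}\le\binom{D/2}{j}^{-1}\le\Big(\frac{2j}D\Big)^j.
\]
Write $W_{2j}=\sum_{|U|=2j}\hat f(U)^2$. Parseval's identity, averaged over the matching, gives
\begin{equation}\label{eq:levels}
\chi^2(\mu\|\mu_0)\le\sum_{j=1}^{D/2}\Big(\frac{2\lambda^2j}D\Big)^jW_{2j}.
\end{equation}

First consider $j\le k$. Since $\E f=1$ and $0\le f\le e^k$, we have $\|f\|_{L^{1+\tau}}^2\le e^{2k\tau}$. Taking $\tau=j/k$ in \eqref{eq:bonami} gives $W_{2j}\le(ek/j)^{2j}$. These terms of \eqref{eq:levels} therefore sum to at most
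\[
\sum_{j\ge1}\Big(\frac{2e^2k^2}D\Big)^j\le\frac{4e^2a^2}{22^2}<\frac{a^2}{16}.
\]

Next consider $j>k$. The function $j\mapsto(2\lambda^2j/D)^j$ is log-convex, so its maximum on $[k,D/2]$ is attained at an endpoint. Also $\sum_jW_{2j}\le\E f^2\le e^k$. These terms therefore sum to at most
\[
(2ek/D)^k+e^k\lambda^D.
\]
This tends to zero as $D\to\infty$, because $k=a\sqrt D/22$ and $\lambda<1$. For large $D$ we obtain $\chi^2(\mu\|\mu_0)<a^2/8$, which contradicts \eqref{eq:chi}.
\end{proof}

\section{Proofs for Section \ref{sec:upper}: the \Sketch\ algorithm}\label{app:upper}
We use Pinsker's inequality $\KL(\rho\|\rho')\ge\frac12\|\rho-\rho'\|_1^2$, as well as additivity and the data processing inequality for quantum relative entropy \cite{Wat18}.

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Let $F_S$ be the objective in \eqref{eq:erm}, and put $\rho=\rho_S$ and $\rho'=\rho_{S'}$. Both states are positive definite, because the loss is Lipschitz and the entropy has infinite inward slope at singular states. Convexity of the loss and first-order optimality give $F_S(\rho')-F_S(\rho)\ge\kappa\KL(\rho'\|\rho)$. Add the same inequality with $S$ and $S'$ exchanged. All common examples cancel, and so
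\[
\kappa\|\rho-\rho'\|_1^2\le\kappa J(\rho,\rho')\le\tfrac2n\|\rho-\rho'\|_1.
\]
Thus $\|\rho-\rho'\|_1\le2/(\kappa n)$ and $J(\rho,\rho')\le4/(\kappa n)^2$.

Let $\rho$ and $\rho'$ have eigenvalues $\lambda_i$ and $\lambda'_j$. Let $m_{ij}$ be the squared overlap of the corresponding eigenvectors. The scalar inequality $(b-c)(\log b-\log c)\ge4(\sqrt b-\sqrt c)^2$ gives
\[
J(\rho,\rho')=\sum_{i,j}m_{ij}(\lambda_i-\lambda_j')(\log\lambda_i-\log\lambda_j')\ge4\big\|\sqrt\rho-\sqrt{\rho'}\big\|_2^2.
\]

Finally, replacing one example changes the loss at any point by at most $2/(\kappa n)$. Exchanging a training example with a fresh one shows that the expected population error exceeds the expected empirical error by at most this amount. The regularizer takes values in $[-\log D,0]$, so the empirical error of $\rho_S$ is within $\kappa\log D$ of the minimum. The last claim follows.
\end{proof}

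\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a state $\rho$, let $\mu_\rho$ be the law of $Y=\sqrt\rho\,G+\sigma G'$. The columns of $Y$ are independent complex Gaussians with covariance $\Sigma=\rho+\sigma^2I$, and $\|\Sigma\|_2\le1+\sigma^2\sqrt D=2$. For a column $y$, the quantity $y^*Xy$ has mean $\Tr(X\Sigma)$ and variance $\Tr(X\Sigma X\Sigma)\le4$. Hence, for every observable $X$,
\begin{equation}\label{eq:sketch}
\E_{Y\sim\mu_\rho}|h_Y(X)-h_\rho(X)|\le2/\sqrt m\le\alpha/9.
\end{equation}

\emph{Part 1, accuracy.} The excess error of $h_Y$ is at most the excess error of $h_{\rho_S}$ plus $\E_X|h_Y(X)-h_{\rho_S}(X)|$. Both terms are nonnegative. For $n\ge162\log D/\alpha^2$, their expected sum is at most $\alpha/3$, by Lemma \ref{lem:stable} and \eqref{eq:sketch}. Markov's inequality gives the claim.

\emph{Part 1, privacy.} Fix neighboring $S,S'$ and put $\Delta=\sqrt{\rho_S}-\sqrt{\rho_{S'}}$. By Gaussian concentration and Lemma \ref{lem:stable}, with probability at least $1-\delta/2$,
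\[
\|\Delta G\|_2\le\frac{\sqrt m+\sqrt{\log(2/\delta)}}{\kappa n}.
\]
Use the same $G$ on both datasets. Given any $G$ satisfying this bound, adding $\sigma G'$ is a Gaussian mechanism. It makes the two laws of $Y$ indistinguishable with parameters $(\ep,\delta/2)$, provided that
\[
\frac\sigma{\sqrt2}>\frac{\sqrt m+\sqrt{\log(2/\delta)}}{\kappa n}\cdot\frac{\sqrt{2\log(2.5/\delta)}}\ep.
\]
The assumed bound on $n$ implies this condition. Averaging over $G$ gives $(\ep,\delta)$-privacy.

\emph{Part 2.} Let $\mu_*$ be the law of $\sigma G'$. Then
\[
\KL(\mu_\rho\|\mu_*)=m\big(\sigma^{-2}-\log\det(I+\sigma^{-2}\rho)\big)\le m\sqrt D.
\]
Fix $Q$ and a state $\rho$ of minimum error. By \eqref{eq:sketch}, the event that $h_Y$ has excess error at most $\alpha/4$ has $\mu_\rho$-probability at least $1/2$. By data processing, its $\mu_*$-probability is at least $e^{-2m\sqrt D}/4$.

Draw $N=\lceil12e^{2m\sqrt D}\rceil$ matrices from $\mu_*$, independently of the data. With probability at least $1-e^{-3}$, one of them lies in this event. Select among the resulting predictors with the exponential mechanism \cite{MT07}, scoring by empirical error. With probability at least $0.9$, its utility guarantee and Hoeffding's inequality bound the additional error by $O\big(\log N/(\ep n)+\sqrt{\log N/n}\big)$. This is at most $\alpha/2$ for the stated $n$.
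\end{proof}

\section{Proofs for Section \ref{sec:conseq}: consequences}\label{app:conseq}
The upper bound for Schatten classes rests on an approximate embedding into Hilbert space.

\begin{lemma}\label{lem:embed}
For every $R>1$ there are maps $\Phi,\Psi$ into a separable real Hilbert space such that, whenever $\|W\|_p\le1$ and $\|X\|_{p^*}\le1$,
\[
\|\Phi(W)\|\le1,\qquad\|\Psi(X)\|\le\sqrt3R,\qquad|\Tr(WX)-\langle\Phi(W),\Psi(X)\rangle|\le2R^{-1/p^*}.
\]
\end{lemma}

\begin{proof}
Let $w_i$ and $x_j$ be the nonzero eigenvalues of $W$ and $X$. Put $a_i=|w_i|^p$ and $b_j=|x_j|^{p^*}$, so that $\sum_ia_i\le1$ and $\sum_jb_j\le1$. For $k\ge0$, let $W_k$ be the spectral part of $W$ on which $a_i\in(R^{-k-1},R^{-k}]$. Define $X_k$ likewise using the $b_j$, and put $X_{-1}=0$.

Let $\beta=2/p-1=1-2/p^*\in[0,1)$. In a countable direct sum of Hilbert--Schmidt spaces, set
\[
\Phi(W)=\big(R^{k\beta/2}W_k\big)_{k\ge0},\qquad\Psi(X)=\big(R^{-k\beta/2}(X_{k-1}+X_k+X_{k+1})\big)_{k\ge0}.
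\]
An eigenvalue of $W_k$ contributes $a_i(a_iR^k)^\beta\le a_i$ to $\|\Phi(W)\|^2$. An eigenvalue of $X_l$ contributes at most $3R^{-(l-1)\beta}b_j^{1-\beta}\le3R^2b_j$ to $\|\Psi(X)\|^2$. This proves the two norm bounds.

We have $\Tr(WX)=\sum_{i,j}m_{ij}w_ix_j$, where the squared overlaps $m_{ij}$ of the eigenvectors have row and column sums at most $1$. The inner product $\langle\Phi(W),\Psi(X)\rangle$ omits exactly the pairs whose block indices differ by at least $2$. For such a pair, either $b_j<a_i/R$ or $a_i<b_j/R$. Since $p\le p^*$, in both cases
\[
|w_ix_j|=a_i^{1/p}b_j^{1/p^*}\le R^{-1/p^*}(a_i+b_j).
\]
Summing against $m_{ij}$ proves the last bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schatten}]
\emph{Part 1.} Put $b=\sqrt\alpha$ and $q=\lfloor p^*\log_2(1/b)\rfloor$. Every $q$-qubit observable satisfies $\|bX\|_{p^*}\le b\,2^{q/p^*}\le1$, and every state satisfies $\|\rho\|_p\le1$.

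Given examples $(X,y)$ for $\MH_q$, run the learner for $\MS_p$ on the examples $(bX,by)$. If it returns $h$, output the clipped function $X\mapsto h(bX)/b$. This is a private $\sqrt\alpha$-learner for $\MH_q$. If $q\ge q_0(\sqrt\alpha)$, then Theorem \ref{thm:lower} gives $n\ge c\,2^{q/4}\ge c'\alpha^{-p^*/8}$. Otherwise $p^*$ is bounded in terms of $\alpha$, and the claim follows from $n\ge1$.

\emph{Part 2.} Apply Lemma \ref{lem:embed} with $R=(24/\alpha)^{p^*}$, so that the approximation error is $\alpha/12$. Identify the Hilbert space with $\ell_2$. We use output perturbation, as in \cite{JT14}. Put $r=\sqrt3R$, $\kappa=\alpha/12$ and $\sigma=\alpha/(12r)$. Let $w_S$ minimize
\[
\frac1n\sum_i|\langle w,\Psi(X_i)\rangle-y_i|+\frac\kappa2\|w\|^2
\]
over $\|w\|\le1$. By the argument of Lemma \ref{lem:stable}, $w_S$ has sensitivity at most $2r/(\kappa n)$. Its expected excess error relative to the unit ball is at most $\kappa/2+2r^2/(\kappa n)$.

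Release $\tilde w=w_S+\sigma g$, where $g$ has i.i.d.\ standard Gaussian coordinates. Predict $\sum_j\tilde w_j\Psi(X)_j$, clipped to $[-1,1]$. For each $X$ the series converges almost surely; predict zero where it does not. The noise changes the prediction by at most $\sigma r=\alpha/12$ in expectation. The likelihood ratio between two $\ell_2$ shifts of $g$ depends only on a one-dimensional projection, so the guarantee of the Gaussian mechanism holds unchanged.

Take $n\ge Cr^2\sqrt{\log(2/\delta)}/(\ep\alpha^2)$. Then the release is $(\ep,\delta)$-private, and $2r^2/(\kappa n)\le\alpha/12$. The excess error of $w_S$ and the error due to noise are nonnegative, with expected sum at most $5\alpha/24$. By Markov's inequality, their sum is at most $11\alpha/12$ with probability at least $2/3$. Adding the approximation error completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quantum}]
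To predict at $X$, measure the observable $X$ on each copy of $\rho_S$ and average the outcomes. The outcomes are independent, lie in $[-1,1]$, and have mean $h_{\rho_S}(X)$. So measuring adds at most $1/\sqrt m\le\alpha/9$ to the expected loss. By Lemma \ref{lem:stable}, the excess error of $h_{\rho_S}$ has mean at most $2\alpha/9$. It is therefore at most $8\alpha/9$ with probability at least $3/4$.

For privacy, fix neighboring $S,S'$ and $0\preceq E\preceq I$. Put $b=\Tr(E\rho_S^{\otimes m})$ and $b'=\Tr(E\rho_{S'}^{\otimes m})$. There is nothing to prove unless $b>e^\ep b'$. In that case data processing, additivity and Lemma \ref{lem:stable} give
\[
\ep(b-b')\le(b-b')\log\frac{b(1-b')}{b'(1-b)}\le m\,J(\rho_S,\rho_{S'})\le\frac{4m}{(\kappa n)^2}\le\ep\delta.
\]
Hence $b\le b'+\delta$.
\end{proof}

\end{document}
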